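# Minimax Estimation of the Multi-Fidelity Quantile Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity quantile regression expresses a high-fidelity (HF) quantile as a low-fidelity (LF) quantile at a covariate-dependent level. The existing guarantee for this level function includes the full error of estimating the LF distribution. We determine its minimax rate for all Hölder exponents in that guarantee with the link at least as smooth as the LF distribution, for links with between one and two derivatives, and for any LF sample at least as large as the HF sample. The rate has a phase transition at $3/2$ derivatives. Above this threshold, a wrapper estimator is optimal. Below it, a new exponent appears, attained by aligning local P–P curves across the covariate space. With $n$ observations per fidelity, $p$ covariates, a $\beta$-Hölder LF distribution and a constant Lipschitz link, the rate improves from $n^{-\beta/(2\beta+p)}$ to $n^{-\beta/(\beta+p)}$, even under unknown covariate shift. This improvement relies on connectedness: it is impossible when the covariate support is fragmented. Our upper and lower bounds agree up to logarithmic factors, or a subpolynomial factor in one boundary case.

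## 1 Introduction

A cheap simulator is useful for uncertainty quantification only once we know how its output relates to the expensive experiment. That relation is usually learned from past runs of both. It is then applied to a new candidate, where the simulator can be run many times but no experiment has been done.

Liu and Zhang (2026) proposed describing the relation on the probability scale. Let $F^H(\cdot\mid x)$ and $F^L(\cdot\mid x)$ be the HF and LF conditional distribution functions, with quantile functions $Q^H$ and $Q^L$. Define the *link* $g_x$ and the *level function* $u_\tau$ by

$$
F^H(y\mid x)=g_x\big(F^L(y\mid x)\big),\qquad u_\tau(x)=g_x^{-1}(\tau).
$$

The HF quantile is then $q_\tau(x)=Q^L(u_\tau(x)\mid x)$. The link may vary slowly with $x$ even when both distributions vary quickly.

Their wrapper estimator transforms each HF response by an estimate of $F^L$ and takes a local quantile of the results. Suppose that $F^L$ is $\beta$-Hölder and the link is $\gamma$-Hölder in $x\in\mathbb R^p$, with $\beta,\gamma\le1$. With $n_H$ HF and $n_L$ LF observations, the proof of their Corollary 1 bounds the error in $u_\tau(x)$ by

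$$
n_H^{-\gamma/(2\gamma+p)}+\Big(\frac{\log n_L}{n_L}\Big)^{\beta/(2\beta+p)}. \tag{1}
$$

The first term would remain if $F^L$ were known. The second suggests that the LF distribution must be learned before the link can be.

For transfer of means, no such step is needed. If the two samples have the same covariate law and their regression functions differ by a constant, the difference of sample means estimates that constant at the parametric rate. Pooling fails for quantiles because $g_x$ is nonlinear. Taylor-based debiasing is not available either, since the conditions behind (1) impose no modulus of continuity on $g_x'$. How accurately, then, can the link be learned?

### 1.1 Overview

Let $s\in[1,2]$ be the smoothness of $v\mapsto g_x(v)$. The setting of (1) corresponds to $s=1$. For covariates on a cube, we show that the minimax rate for $u_\tau(x)$ is

$$
n_H^{-\frac{\gamma}{2\gamma+p}}+\min\Big\{n_L^{-\frac{s\beta}{2\beta+p}},\ n_H^{-\frac{s\beta}{(2s-1)\beta+p}}\Big\}, \tag{2}
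$$

up to the factors stated in Theorem 1.

The first entry of the minimum comes from a sharper analysis of the wrapper. The second requires a new method, based on the following observation. Where the link is nearly linear, pooling is harmless. Where it is not, its shape can be seen locally and used to align nearby covariate values. For $s<3/2$, $\gamma>\beta$ and comparable sample sizes, this learns the link polynomially faster than either conditional distribution can be learned.

Alignment uses an intermediate value argument along a path through the covariate space. We prove that it cannot be replaced by an argument valid for all supports: on a fragmented support, the second entry of the minimum disappears.

Section 2 discusses earlier work. Section 3 states the minimax results and their consequence for HF quantiles. Section 4 develops the estimators, and Section 5 describes the lower bounds. Longer proofs are in the appendix.

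## 2 Related Work

The closest work is Liu and Zhang (2026), to whom the multi-fidelity formulation and the wrapper are due. They prove upper bounds and leave covariate shift open. Other transfer models link conditional means (Kennedy and O'Hagan, 2000) or match conditional quantiles (Zhang et al., 2026). A link that is constant in $x$ is also the restriction behind changes-in-changes (Athey and Imbens, 2006).

Up to reflection, $g_x$ is a covariate-specific ROC curve, and the wrapped responses are placement values (Pepe and Cai, 2004). It is well known that pooling over covariates distorts ROC curves (Pepe, 2003). Janes and Pepe (2009) and Yao et al. (2010) adjust for covariates by first estimating conditional distributions or their location and scale. Our alignment estimator instead estimates the distortion caused by pooling.

Minimax theory for a contrast that is smoother than its components is available for treatment effects (Gao and Han, 2020; Kennedy et al., 2024) and density ratios (Holzmann and Meister, 2026). Kallus and Oprescu (2023) and Givens et al. (2024) give doubly robust upper bounds for quantile contrasts on the response scale. For general functionals of smoothness $s$, the $s$th power of the nuisance error is a familiar barrier (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). The first entry of the minimum in (2) has this form. The second shows that a link shared across a connected region can break the barrier.

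Our estimator draws on curve registration (Kneip and Gasser, 1992) and phase unwrapping (Cucuringu and Tyagi, 2020), although here the shifts need not be recoverable. The exponent $\beta/(\beta+p)$ also occurs in boundary estimation (Korostelev and Tsybakov, 1993). Our lower bounds use nearly indistinguishable mixtures, as in Lepski et al. (1999), and are related to the "parallel pancakes" of Diakonikolas et al. (2017). On the cube we combine them with an argument in the spirit of information percolation (Polyanskiy and Wu, 2020).

## 3 The minimax rate for the level function

We observe two independent i.i.d. samples,

$$
\mathcal D^H=\{(X_i^H,Y_i^H)\}_{i=1}^{n_H},\qquad \mathcal D^L=\{(X_i^L,Y_i^L)\}_{i=1}^{n_L},\qquad n_L\ge n_H .
$$

Responses lie in $[0,1]$. Covariates lie in $\mathcal X=[0,1]^p$, equipped with the maximum norm, and have unknown densities $\pi^H$ and $\pi^L$. Fix $\tau\in(0,1)$, $x_0\in\mathcal X$, and

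$$
\kappa\ge2,\qquad \beta\in(0,1],\qquad \gamma\in[\beta,1]\cup\{\infty\},\qquad s\in[1,2].
$$

The value $\gamma=\infty$ denotes a link that is constant in $x$. In that case we read $t^\gamma$ as $0$ and $\gamma/(2\gamma+p)$ as $1/2$. Constants $c,C>0$ depend only on $(p,\beta,\gamma,s,\kappa,\tau)$, and $n_H$ is assumed to exceed such a constant.

**Assumption 1 (LF distribution).** The density of $F^L(\cdot\mid x)$ lies in $[1/\kappa,\kappa]$ on $[0,1]$, and

$$
|F^L(y\mid x)-F^L(y\mid x')|\le\kappa\|x-x'\|^\beta .
$$

**Assumption 2 (Link).** Each $g_x$ is a continuously differentiable bijection of $[0,1]$, with

$$
1/\kappa\le g_x'\le\kappa,\qquad |g_x(v)-g_{x'}(v)|\le\kappa\|x-x'\|^\gamma,\qquad |g_x'(v)-g_x'(v')|\le\kappa|v-v'|^{s-1}.
$$

Here $\beta$, $\gamma$ and $g_x$ correspond to $\beta_L$, $\beta_u$ and $F^U(\cdot\mid x)$ in Liu and Zhang (2026). As in their rate analysis, the link is Hölder in $x$ at every level. For $s=1$, the last inequality follows from the first.

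**Assumption 3 (Covariates).** The densities $\pi^H,\pi^L$ lie in $[1/\kappa,\kappa]$, and their ratio $w=\pi^H/\pi^L$ satisfies

$$
|w(x)-w(x')|\le\kappa^2\|x-x'\|^{(s-1)\beta}.
$$

The condition on $w$ is automatic when there is no covariate shift. It is also automatic when $s=1$, so in that case the shift can be arbitrarily rough.

### 3.1 Main result

Let $\mathcal P$ be the class defined by Assumptions 1–3, and put

$$
\mathcal R(\mathcal P)=\inf_{\hat u}\sup_{\mathcal P}\mathbb E|\hat u-u_\tau(x_0)| .
$$

Define the oracle, wrapper and alignment rates

$$
r_{\rm or}=n_H^{-\frac{\gamma}{2\gamma+p}},\qquad r_{\rm wr}=n_L^{-\frac{s\beta}{2\beta+p}},\qquad r_{\rm al}=n_H^{-\frac{s\beta}{(2s-1)\beta+p}}.
$$

Let $\mathcal L=(\log n_H)^C$ if $\beta<p$. In the remaining case $\beta=p=1$, let $\mathcal L=\exp(C\sqrt{\log n_H})$.

**Theorem 1.** *We have*

$$
c\Big\{r_{\rm or}+\frac{\min(r_{\rm wr},r_{\rm al})}{(\log n_H)^C}\Big\}\ \le\ \mathcal R(\mathcal P)\ \le\ C\big\{r_{\rm or}+\min(r_{\rm wr},\mathcal L\,r_{\rm al})\big\}.
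$$

*The lower bound holds even if both covariate laws and $F^L(\cdot\mid x_0)$ are known to be uniform. For fixed $p$, the upper bound is attained in polynomial time.*

The theorem determines how much LF data is needed to learn the link as if $F^L$ were known. If $n_L\asymp n_H^\alpha$ with $\alpha\ge1$, then $\mathcal R(\mathcal P)=r_{\rm or}\,n_H^{o(1)}$ exactly when

$$
\frac p\beta\le1+\frac{sp}\gamma\qquad\text{or}\qquad \alpha\ge\frac{2+p/\beta}{s(2+p/\gamma)} .
$$

This requirement is discontinuous in the smoothness. Take $p=s=\gamma=1$. Equal sample sizes suffice for $\beta\ge1/2$, whereas every $\beta<1/2$ requires $\alpha>4/3$.

### 3.2 Why the covariate support matters

Let $\mathcal P'$ be the class satisfying Assumptions 1 and 2 with $\gamma=\infty$, in which $\pi^H=\pi^L$ may be any density on $\mathcal X$.

**Theorem 2.** *We have*

$$
c\Big\{n_H^{-1/2}+\frac{r_{\rm wr}}{(\log n_H)^s}\Big\}\ \le\ \mathcal R(\mathcal P')\ \le\ C\big\{n_H^{-1/2}+r_{\rm wr}\big\}.
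$$

*The lower bound holds for a known covariate law, depending on $n_L$, that is uniform on a regular array of small disjoint cubes of total volume $2^{-p}$.*

These arrays satisfy the kernel-mass condition of Liu and Zhang (2026), uniformly in $n_L$, for any kernel positive near the origin. Thus, for $s=1$, the second term in (1) is essentially unavoidable over the supports they allow. On a cube it is avoidable.

The table gives the exponent of $1/n$ for a constant link and $n_L=n_H=n$.

| | $s=1$ | $1<s<3/2$ | $3/2\le s\le2$ |
|---|---|---|---|
| Second term of (1) | $\frac{\beta}{2\beta+p}$ | $\frac{\beta}{2\beta+p}$ | $\frac{\beta}{2\beta+p}$ |
| Minimax, arbitrary support | $\frac{\beta}{2\beta+p}$ | $\frac{s\beta}{2\beta+p}$ | $\frac12\wedge\frac{s\beta}{2\beta+p}$ |
| Minimax, cube | $\frac{\beta}{\beta+p}$ | $\frac{s\beta}{(2s-1)\beta+p}$ | $\frac12\wedge\frac{s\beta}{2\beta+p}$ |

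### 3.3 How the rate transfers to the HF quantile

Turning a level into an HF quantile requires $Q^L(\cdot\mid x_0)$. If this is estimated from $\mathcal D^L$ alone, its error masks the improvement in Theorem 1. The improvement carries over when the simulator can be run at the query point.

**Corollary 1.** *Suppose we also observe at least $n_H$ independent draws from $F^L(\cdot\mid x_0)$. Then the minimax risk for $q_\tau(x_0)$ satisfies both bounds of Theorem 1. If $\gamma=\infty$, the same holds for a query point outside $\mathcal X$ that shares the link and the LF density bounds.*

The last statement covers extrapolation to a region with no HF observations.

## 4 Optimal estimators

All bandwidths in this section are rounded down to a power of $1/2$. Let $B_*$ be a dyadic cube containing $x_0$ with side $h_*=n_H^{-1/(2\gamma+p)}$, where $h_*=1$ if $\gamma=\infty$.

Partition $\mathcal X$ into dyadic *cells* of side $h_0\le h_*$. For a cell $S$ and $k\in\{H,L\}$, let $F_S^k$ be the distribution function of $Y^k$ given $X^k\in S$, and let $\hat F_S^k$ be its empirical version. For an empty sample, take the empirical distribution to be uniform. For any cube $A\subset\mathcal X$, define

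$$
F_A^k=\sum_S\frac{|A\cap S|}{|A|}F_S^k,\qquad \hat F_A^k=\sum_S\frac{|A\cap S|}{|A|}\hat F_S^k .
$$

**Lemma 1 (Pooling).** *If $A$ has side $h_0$ and $x\in A$, then*

$$
\sup_y\big|F_A^H(y)-g_x(F_A^L(y))\big|\le C(h_0^{s\beta}+h_0^\gamma).
$$

*In $\mathcal P'$, the same holds when $A$ is a cell of positive probability.*

### 4.1 The wrapper estimator

Take $h_0=n_L^{-1/(2\beta+p)}$. For each HF observation in a cell $S\subset B_*$, put $\hat U_i=\hat F_S^L(Y_i^H)$. Let $\hat F^U$ be the empirical distribution function of these values, and define

$$
\hat u_{\rm wr}=\inf\{t:\hat F^U(t)\ge\tau\}.
$$

This is the wrapper of Liu and Zhang with partitions in place of kernels.

**Proposition 1.** *Uniformly over $\mathcal P$, and over $\mathcal P'$ when $\gamma=\infty$,*

$$
\mathbb E|\hat u_{\rm wr}-u_\tau(x_0)|\le C(r_{\rm or}+r_{\rm wr}).
$$

The estimator does not use $s$. For $s\ge3/2$ we have $r_{\rm wr}\le r_{\rm al}$, so it attains the upper bound in Theorem 1. For the rest of this section, assume $s<3/2$.

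### 4.2 One-step correction via alignment

Suppose we pool several small cubes whose LF levels at a response value $y$ are $v_i$. If they share the link $g$, pooling creates the error

$$
\Gamma=\operatorname{avg}_i g(v_i)-g(\operatorname{avg}_i v_i).
$$

The $v_i$ are hard to estimate. The local *profiles* $t\mapsto g(v_i+t)-g(v_i)$ are easier. With $m$ observations in a cube, its level has standard error of order $m^{-1/2}$, while its profile over $|t|\le W$ has standard error of order $(W/m)^{1/2}$. We show that the profiles determine $\Gamma$.

Fix $W>0$, an integer $n$, and functions $\hat\phi_0,\dots,\hat\phi_N$ on $[-4W,4W]$. Write $\operatorname{avg}$ for the average over a fixed nonempty set $\mathcal T\subset\{0,\dots,N\}$. Among sequences $t_0,\dots,t_N\in n^{-1}\mathbb Z\cap[-W,W]$ with $|t_{i+1}-t_i|\le1/n$, let $(\hat t_i)$ minimize

$$
\max_{0\le i\le N}\ \sup_{|t|\le3W}\big|\hat\phi_i(t)-\hat\phi_0(t_i+t)+\hat\phi_0(t_i)\big|, \tag{3}
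$$

with ties broken by a fixed rule. Set

$$
\hat\Gamma=\operatorname{avg}\hat\phi_0(\hat t_i)-\hat\phi_0(\operatorname{avg}\hat t_i). \tag{4}
$$

**Lemma 2 (Alignment).** *Let $g:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz. Suppose that, for all $i$, $|v_i-v_0|\le W$, $|v_{i+1}-v_i|\le1/n$, and*

$$
\sup_{|t|\le4W}|\hat\phi_i(t)-g(v_i+t)+g(v_i)|\le\eta .
$$

*Then $|\hat\Gamma-\Gamma|\le32\eta+12\kappa/n$.*

*Proof.* After a translation, $v_0=0$ and $g(0)=0$. Rounding each $v_i$ toward zero gives an admissible sequence for which (3) is at most $3\eta+2\kappa/n$. The same bound therefore holds for $(\hat t_i)$. Put

$$
e_i=\hat t_i-v_i,\qquad d_i=g(\hat t_i)-g(v_i),\qquad \eta'=6\eta+2\kappa/n .
$$

Then $|e_i|\le2W$, and taking $t=z-v_i$ in (3) gives

$$
|g(z+e_i)-g(z)-d_i|\le\eta'\qquad\text{for }|z|\le2W. \tag{5}
$$

Choose $j$ maximizing $|e_j|$. Apply (5) to both sides of the identity

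$$
\int_0^{e_j}\{g(z+e_i)-g(z)\}\,dz=\int_0^{e_i}\{g(z+e_j)-g(z)\}\,dz .
$$

This gives $|e_jd_i-e_id_j|\le2|e_j|\eta'$. Put $\vartheta=d_j/e_j$, or $\vartheta=0$ if $e_j=0$. Then $|\vartheta|\le\kappa$ and

$$
|d_i-\vartheta e_i|\le2\eta'\qquad\text{for all }i. \tag{6}
$$

Let bars denote averages over $\mathcal T$. Consecutive $e_i$ differ by at most $2/n$, so some index $l$ satisfies $|e_l-\bar e|\le1/n$. Using (5) and (6) at this index,

$$
|g(\bar v+\bar e)-g(\bar v)-\vartheta\bar e|\le3\eta'+2\kappa/n .
$$

Averaging (6) gives $|\bar d-\vartheta\bar e|\le2\eta'$. Finally, $\hat\Gamma-\Gamma$ is within $2\eta$ of $\bar d-\{g(\bar v+\bar e)-g(\bar v)\}$. The total error is at most $2\eta+5\eta'+2\kappa/n$, as claimed. ∎

The fitted offsets may be far from the true ones. Every offset error is, however, an approximate period of the increments of $g$. Connectedness ensures that the average error is also such a period.

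### 4.3 Multi-step alignment

We apply Lemma 2 at increasing scales. Write $n=n_H$, keep $n$ of the LF observations, and take

$$
h_0=\Big(\frac{\log n}{n}\Big)^{1/\{(2s-1)\beta+p\}} .
$$

Since $s<3/2$ and $\gamma\ge\beta$, we have $h_0<h_*$. Let $b=\lceil8/\beta\rceil$ if $\beta<p$, and $b=8\vee\lceil\sqrt{\log n}\rceil$ otherwise. Define $h_\ell=2^{j_\ell}h_0$ by

$$
j_0=0,\qquad j_{\ell+1}=\min\big\{\lfloor pj_\ell/\beta\rfloor+b,\ \log_2(h_*/h_0)\big\}, \tag{7}
$$

stopping at the first index $\ell_*$ with $h_{\ell_*}=h_*$. Put $W_\ell=\kappa(3h_{\ell+1})^\beta$.

A *stage-$\ell$ cube* is a subcube of $B_*$ with side $h_\ell$ and corners in $\xi\mathbb Z^p$, where $\xi$ is $h_0/n$ rounded down to a power of $1/2$. To avoid boundary cases, extend all distribution functions and links by the identity outside $[0,1]$. Extend the functions $\tilde F_A$ below in the same way.

**Algorithm 1 (Alignment estimator).**

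1. If a cell in $B_*$ is empty in either sample, return $\tau$. Otherwise set $\tilde F_A=\hat F_A^H$ for every stage-0 cube.
2. For $\ell=0,\dots,\ell_*-1$, each stage-$(\ell+1)$ cube $B$, and each $y\in[0,1]$:
   - List the stage-$\ell$ cubes in $B$ as $A_0,\dots,A_N$, with consecutive cubes one lattice step apart. Let $\mathcal T$ index the cubes that tile $B$.
   - Form the profiles
     $$
     y_i(t)=\inf\{y':\hat F_{A_i}^L(y')\ge\hat F_{A_i}^L(y)+t\},\qquad \hat\phi_i(t)=\tilde F_{A_i}(y_i(t))-\tilde F_{A_i}(y).
     $$
   - Compute $\hat\Gamma$ from (3)–(4) with $W=W_\ell$, and set $\tilde F_B(y)=\operatorname{avg}\tilde F_{A_i}(y)-\hat\Gamma$.
3. Return $\hat u_{\rm al}=\hat F_{B_*}^L(\hat y)$, where $\hat y=\inf\{y:\tilde F_{B_*}(y)\ge\tau\}$.

On $[0,1]$, each $\tilde F_A$ is a step function that jumps only at observed responses. There are polynomially many cubes, and (3) is a bottleneck path problem on a grid of polynomial size. Dynamic programming therefore gives polynomial running time for fixed $p$.

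**Proposition 2.** *For $s<3/2$, uniformly over $\mathcal P$,*

$$
\mathbb E|\hat u_{\rm al}-u_\tau(x_0)|\le C(r_{\rm or}+\mathcal L\,r_{\rm al}).
$$

Propositions 1 and 2 give the upper bounds in Theorems 1 and 2.

## 5 Lower bounds

The hard instances are location models on the logit scale. Let $G(t)=\tau e^t/(1-\tau+\tau e^t)$, so that $G(0)=\tau$. For a small function $\theta$ and numbers $0<\lambda\le\omega\le1$, set

$$
F^L(y\mid x)=G\big(G^{-1}(y)+\theta(x)\big),\qquad g_\pm(v)=v\pm a\,\psi\big(G^{-1}(v)\big), \tag{8}
$$

where

$$
\psi(t)=e^{-t^2/\omega^2}\cos(t/\lambda),\qquad a=c_0\lambda^s .
$$

Both links are constant in $x$, and their levels at $\tau$ differ by at least $a$.

Adding $\pi\lambda$ to $\theta$ reverses the sign of the cosine. It also moves the LF distribution and the Gaussian envelope, but these change slowly. We give $\theta$ a smooth prior with amplitude slightly larger than $\lambda$, which hides the slow changes.

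On a fragmented support, this shift can be made separately on each fragment. On a cube, continuity of $\theta$ ties neighboring cells together, and alignment exploits exactly this. We show that, at the scale of Theorem 1, most cells can be simulated without knowing $\theta$ or the sign. The remaining cells form small percolation clusters, and each cluster can be shifted separately.

This picture also explains the threshold $3/2$. For equal sample sizes, a cell in which the wrapper has resolution $\sigma$ contains about $\sigma^{-2}$ observations. A feature of the link with width $\sigma$ has height at most of order $\sigma^s$, and it is observed in that cell with noise of order $\sigma^{3/2}$. It can guide alignment when $s<3/2$.

## 6 Discussion

The quantile link can be learned by resolving the LF distribution or by tracking the shape of the link through the covariate space. Theorem 1 shows that the better of these two methods is optimal. Theorem 2 shows that the second depends on the geometry of the region where the fidelities overlap.

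Several limitations remain. We have not determined the exact logarithmic factors. The alignment estimator requires the smoothness parameters and is designed to establish a rate; we have not evaluated it numerically. The ranges $\beta>1$, $1<\gamma<\infty$ and $s>2$ are not treated. Alignment also uses smoothness of the link at levels other than the target level, so our results do not settle the model in which only $u_\tau$ is smooth.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

Fix $y\in[0,1]$. Put $V=F^L(y\mid X)$ and $\bar v=F_A^L(y)$. The cells meeting $A$ lie in a cube of side $3h_0$. On these cells, $|V-\bar v|\le Ch_0^\beta$, so Assumption 2 gives

$$
F^H(y\mid X)=g_x(\bar v)+g_x'(\bar v)(V-\bar v)+O(h_0^{s\beta}+h_0^\gamma).
$$

Let $\mathbb E_S^k$ denote expectation over $X^k$ given $X^k\in S$. Apply $\sum_S(|A\cap S|/|A|)\,\mathbb E_S^H$ to this display. The linear term would vanish with $\mathbb E_S^L$ in place of $\mathbb E_S^H$. By Assumption 3, the difference is

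$$
(\mathbb E_S^H-\mathbb E_S^L)(V-\bar v)=\mathbb E_S^L\Big[\Big(\frac{w(X)}{\mathbb E_S^Lw}-1\Big)(V-\bar v)\Big]=O(h_0^{s\beta}).
$$

In $\mathcal P'$ this difference is zero. ∎

### A.2 Proof of Proposition 1

Write $g=g_{x_0}$ and fix $t\in[0,1)$. Sums below run over cells $S\subset B_*$ of positive probability. Put $\mu_S=\mathbb P(X^H\in S\mid X^H\in B_*)$. In both classes,

$$
\mathbb P(X^H\in B_*)\ge ch_*^p,\qquad \mathbb P(X^L\in S)\ge c\mu_Sh_*^p .
$$

Let $y_S=\sup\{y:\hat F_S^L(y)\le t\}$ and $V_S=F_S^L(y_S)$. Given $\mathcal D^L$, the variable $\hat F^U(t)$ estimates $\sum_S\mu_SF_S^H(y_S)$ with mean squared error at most $C/(n_Hh_*^p)$. By Lemma 1,

$$
\sum_S\mu_SF_S^H(y_S)=\sum_S\mu_Sg(V_S)+O(h_0^{s\beta}+h_*^\gamma).
$$

Condition on the LF cell counts $m_S$. The $V_S$ are then independent. If $m_S\ge1$, then $V_S$ is order statistic number $\lfloor m_St\rfloor+1$ of $m_S$ uniform variables. Hence

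$$
|\mathbb EV_S-t|\le\frac1{m_S+1},\qquad \mathbb E(V_S-t)^2\le\frac2{m_S+1},
$$

and both bounds are trivial for $m_S=0$. Since $s\le2$, Assumption 2 gives

$$
|\mathbb Eg(V_S)-g(t)|\le C(m_S+1)^{-s/2},\qquad \operatorname{Var}g(V_S)\le C(m_S+1)^{-1}.
$$

A binomial variable $m$ satisfies $\mathbb E(m+1)^{-2}\le2(\mathbb Em)^{-2}$. Removing the conditioning, and using Minkowski's and Jensen's inequalities,

$$
\begin{aligned}
\Big\|\sum_S\mu_Sg(V_S)-g(t)\Big\|_2
&\le C\sum_S\mu_S(n_L\mu_Sh_*^p)^{-s/2}+C(n_Lh_*^p)^{-1/2}\\
&\le C(n_Lh_0^p)^{-s/2}+C(n_Lh_*^p)^{-1/2}.
\end{aligned}
$$

The last step uses concavity of $z\mapsto z^{s/2}$ and the fact that there are at most $(h_*/h_0)^p$ cells.

Thus $\|\hat F^U(t)-g(t)\|_2\le\epsilon:=C(r_{\rm or}+r_{\rm wr})$ for every $t\in[0,1)$. Since $g'\ge1/\kappa$, monotonicity and Chebyshev's inequality at $t=u_\tau(x_0)\pm z$ give

$$
\mathbb P\{|\hat u_{\rm wr}-u_\tau(x_0)|>z\}\le1\wedge(2\kappa^2\epsilon^2/z^2).
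$$

Integrating over $z>0$ proves the claim. ∎

### A.3 Proof of Proposition 2

Put $Z_A^k=\hat F_A^k-F_A^k$ and $\nu_\ell=\log n/(nh_\ell^p)$.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which no cell is empty and*

$$
|Z_A^k(y')-Z_A^k(y)|\le C\Big\{\sqrt{\nu_\ell\,|F_A^L(y')-F_A^L(y)|}+\nu_\ell\Big\}
$$

*for all $\ell$, all stage-$\ell$ cubes $A$, both $k$, and all $y,y'\in\mathbb R$. Moreover,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|Z_{B_*}^k\|_\infty\big]\le C(nh_*^p)^{-1/2}.
$$

*Proof.* Since $nh_0^p$ grows polynomially, Chernoff's bound shows that all cell counts exceed $nh_0^p/(2\kappa)$ with probability at least $1-n^{-2}$. Condition on cell memberships for which this holds. On $[0,1]$,

$$
\hat F_A^k(y)=\sum_ia_i\mathbf 1\{Y_i^k\le y\},\qquad \sum_ia_i=1,\qquad 0\le a_i\le\frac C{nh_\ell^p}.
$$

The terms are independent, and the sum has mean $F_A^k(y)$. An increment with mean $\Delta\ge0$ has variance at most $\Delta\max_ia_i$.

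Apply Bernstein's inequality to intervals whose endpoints are quantiles of $F_A^k$ at multiples of $1/n$. A union bound over polynomially many intervals and cubes gives the deviation $C(\sqrt{\nu_\ell\Delta}+\nu_\ell)$ with probability at least $1-n^{-2}$. Monotonicity extends this to all intervals, since $1/n\le\nu_\ell$. The density bounds make HF and LF increments comparable, and $Z_A^k$ vanishes outside $(0,1)$.

For the last claim, symmetrization and Doob's inequality, applied after ordering the responses, bound the conditional expected supremum by $4(\sum_ia_i^2)^{1/2}\le C(nh_*^p)^{-1/2}$. ∎

Work on $\mathcal E$. Let $g_A$ be the link at the center of $A$. Define $R_A$ and $\eta_\ell$ by

$$
\tilde F_A=g_A\circ F_A^L+Z_A^H+R_A,\qquad \eta_\ell=\max_{A\text{ of stage }\ell}\|R_A\|_\infty . \tag{9}
$$

The remainder vanishes outside $[0,1]$. Lemma 1 gives $\eta_0\le C(h_0^{s\beta}+h_0^\gamma)$.

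Put $\delta_\ell=(W_\ell\nu_\ell)^{1/2}$. Since $\nu_\ell\le\nu_0\le Ch_0^{(2s-1)\beta}\le CW_\ell$, we have $1/n\le\nu_\ell\le C\delta_\ell$. By (7),

$$
\delta_\ell^2\le Ch_0^{2s\beta}\,2^{\beta j_{\ell+1}-pj_\ell}\le C2^bh_0^{2s\beta}. \tag{10}
$$

*Step 1: accuracy of the profiles.* Fix $B$ and $y$ in step 2 of Algorithm 1, and put $v_i=F_{A_i}^L(y)$. Assumption 1 gives $|v_i-v_0|\le W_\ell$. Moving a cube by one lattice step gives $|v_{i+1}-v_i|\le\xi/h_\ell\le1/n$.

For $|t|\le4W_\ell$, choose $y^\pm$ with $F_{A_i}^L(y^\pm)=v_i+t\pm C_1\delta_\ell$. By Lemma 3,

$$
|Z_{A_i}^L(y^\pm)-Z_{A_i}^L(y)|\le C(1+\sqrt{C_1})\delta_\ell<C_1\delta_\ell
$$

for a sufficiently large constant $C_1$. It follows that $y^-\le y_i(t)\le y^+$, and therefore

$$
|F_{A_i}^L(y_i(t))-v_i-t|\le C_1\delta_\ell .
$$

Lemma 3 now gives $|Z_{A_i}^H(y_i(t))-Z_{A_i}^H(y)|\le C\delta_\ell$. Substituting in (9),

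$$
|\hat\phi_i(t)-g_B(v_i+t)+g_B(v_i)|\le2\eta_\ell+C(\delta_\ell+h_{\ell+1}^\gamma).
$$

*Step 2: the recursion.* The functions $F_B^L$ and $Z_B^H$ are averages of their counterparts over the tiles of $B$. With $\Gamma$ defined from $g_B$, this gives

$$
R_B(y)=\operatorname{avg}R_{A_i}(y)+\operatorname{avg}(g_{A_i}-g_B)(v_i)+\Gamma-\hat\Gamma .
$$

The extended link is $\kappa$-Lipschitz on $\mathbb R$, so Lemma 2 yields

$$
\eta_{\ell+1}\le65\eta_\ell+C(\delta_\ell+h_{\ell+1}^\gamma).
$$

Together with (10),

$$
\eta_{\ell_*}\le C\,65^{\ell_*}2^{b/2}h_0^{s\beta}+C\sum_{\ell=0}^{\ell_*}65^{\ell_*-\ell}h_\ell^\gamma .
$$

Every ratio $h_{\ell+1}/h_\ell$ except possibly the last is at least $2^b$, and $2^{b\beta}\ge256$. The sum is therefore at most $Ch_*^\gamma$.

If $\beta<p$, the $j_\ell$ grow geometrically, so $\ell_*\le C\log\log n$. Otherwise $b+\ell_*\le C\sqrt{\log n}$. In both cases,

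$$
\eta_{\ell_*}\le C(\mathcal L\,r_{\rm al}+h_*^\gamma).
$$

*Step 3: inversion.* By (9), the function $\tilde F_{B_*}$ is uniformly within

$$
\epsilon=\eta_{\ell_*}+\kappa h_*^\gamma+\|Z_{B_*}^H\|_\infty
$$

of the continuous increasing function $g_{x_0}\circ F_{B_*}^L$. Hence $|g_{x_0}(F_{B_*}^L(\hat y))-\tau|\le\epsilon$, and

$$
|\hat u_{\rm al}-u_\tau(x_0)|\le\kappa\epsilon+\|Z_{B_*}^L\|_\infty .
$$

Take expectations using Lemma 3. The complement of $\mathcal E$ contributes at most $1/n$. ∎

### A.4 An averaging lemma

For an integer $K\ge1$, let $\Pi_{\sigma,K}$ be the law of a sum of $K+2$ independent uniform variables on $[-\sigma/(K+2),\sigma/(K+2)]$. Its density is $K$ times continuously differentiable and supported in $[-\sigma,\sigma]$. For $j\le K$, the $j$th derivative has $L^1$ norm at most $((K+2)/\sigma)^j$, as is seen by placing one derivative on each of $j$ convolution factors.

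**Lemma 4.** *Let $\Psi(z,\zeta)$ be a random function, jointly continuous and holomorphic in $z$ near $\{z\in\mathbb C^d:\|z\|\le2\sigma\}$, with $\zeta\in\mathbb R^d$. Suppose that*

$$
\Psi(z,\zeta+2\pi\lambda\mathbf 1)=\Psi(z,\zeta),\qquad \mathbb E_0|\Psi(z,\zeta)|\le M
$$

*throughout this set. Then*

$$
\mathbb E_0\Big|\int\{\Psi(\theta,\theta)-\Psi(\theta,\theta+\pi\lambda\mathbf 1)\}\,d\Pi_{\sigma,K}^{\otimes d}(\theta)\Big|\le2M\Big(\frac{2\pi dK\lambda}\sigma\Big)^K .
$$

*Proof.* Let $\varphi$ be the product density, and define

$$
I(t)=\int\varphi(\theta)\Psi(\theta,\theta-t\mathbf 1)\,d\theta=\int\varphi(\zeta+t\mathbf 1)\Psi(\zeta+t\mathbf 1,\zeta)\,d\zeta .
$$

Let $D$ denote differentiation in the direction $\mathbf 1$, acting on the first argument of $\Psi$. For $j\le K$, we have $\|D^j\varphi\|_1\le(d(K+2)/\sigma)^j$. Cauchy's formula gives $\mathbb E_0|D^j\Psi|\le M(K/\sigma)^j$ on the support of $\varphi$. Applying Leibniz's rule to the second expression for $I$,

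$$
\mathbb E_0|I^{(K)}(t)|\le M(4dK/\sigma)^K .
$$

The first expression shows that $I$ has period $2\pi\lambda$. Thus

$$
2^{K-1}\{I(0)-I(\pi\lambda)\}=\sum_{j=0}^K(-1)^j\binom KjI(j\pi\lambda).
$$

Up to sign, the right side is the integral of $I^{(K)}(t_1+\dots+t_K)$ over $[0,\pi\lambda]^K$. The claim follows, since $I(\pi\lambda)=I(-\pi\lambda)$. ∎

### A.5 Proof of the lower bound in Theorem 1

Take both covariate laws to be uniform. We use Le Cam's inequality: if two priors give the target constant values differing by $\Delta$, and the induced data laws have total variation distance at most $1/2$, then the minimax risk is at least $\Delta/4$.

*Step 1: the oracle term.* Let $F^L$ be uniform. Compare $g_x(v)=v$ with $g_x(v)=v+c\,m(x)v(1-v)$, where

$$
m(x)=(h_*^\gamma-\|x-x_0\|^\gamma)_+ ,
$$

or $m\equiv n_H^{-1/2}$ if $\gamma=\infty$. For small $c$, both models belong to $\mathcal P$, and their Kullback–Leibler divergence is at most $c^2n_H\int m^2\le1/2$. Their levels differ by a constant multiple of $r_{\rm or}$. Pinsker's inequality gives the first term.

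For the second term, we may assume $r_{\rm wr}\ge r_{\rm or}$, so that $\log n_L\le C\log n_H$.

*Step 2: the links.* In (8), we have $|\psi^{(j)}(t)|\le C\lambda^{-j}e^{-t^2/2}$ for $j\le2$. Also $G'(t)\ge ce^{-|t|}$ and $|G''|\le G'$. Therefore

$$
|g_\pm'-1|\le Cc_0\lambda^{s-1},\qquad |g_\pm''|\le Cc_0\lambda^{s-2}.
$$

These bounds imply $|g_\pm'(v)-g_\pm'(v')|\le Cc_0|v-v'|^{s-1}$. For small $c_0$, Assumption 2 holds and $1/2\le g_\pm'\le2$. Since $g_\pm(\tau)=\tau\pm a$, the two levels differ by at least $a$.

*Step 3: the prior.* Put $J=2^p$ and $\rho=3^{-p}/20$. Let $h$ be the largest reciprocal of an integer not exceeding

$$
(\log n_H)^{-2J-1}\min\big\{n_L^{-1/(2\beta+p)},\ n_H^{-1/\{(2s-1)\beta+p\}}\big\}.
$$

Set

$$
\sigma=\omega=\frac{h^\beta}p,\qquad K=\lceil\log(40h^{-p})\rceil,\qquad \lambda=\frac{\rho\sigma}{6\pi eJK^2}.
$$

Then $K\le C\log n_H$, and

$$
a\ge\frac{c\min(r_{\rm wr},r_{\rm al})}{(\log n_H)^C},\qquad
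\mathcal I:=h^p(n_L\sigma^2+n_H\sigma^{2s-1})\le2(\log n_H)^{-2J-1}. \tag{11}
$$

Divide $\mathcal X$ into cells of side $h$. Pin $\theta$ to zero at the vertices of one cell containing $x_0$. Give all other vertices independent values with law $\Pi_{\sigma,K}$, and interpolate multilinearly. Then $|\theta|\le\sigma$ and

$$
|\theta(x)-\theta(x')|\le2\sigma\min(1,p\|x-x'\|/h)\le2\|x-x'\|^\beta .
$$

Assumption 1 follows because $G'\le1/4$ and the LF density lies in $[e^{-\sigma},e^\sigma]$. Moreover, $F^L(\cdot\mid x_0)$ is uniform. We use this prior under both signs.

*Step 4: cell likelihoods.* Replace the sample sizes by independent Poisson variables with means $2n_H$ and $2n_L$. With probability tending to one, the original samples can be extracted from these. It therefore suffices to bound the total variation distance in the Poisson experiment by $1/10$.

Transform responses to $T=G^{-1}(Y)$. Let $\mathbb P_0$ be the law under which both conditional densities of $T$ equal $G'$. For complex vertex values $z,\zeta$, with interpolants $z(x),\zeta(x)$, define

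$$
\varrho^L(x,t)=\frac{G'(t+z(x))}{G'(t)},\qquad
\varrho^H(x,t)=\varrho^L(x,t)+\frac a{G'(t)}\,\partial_t\Big\{e^{-(t+z(x))^2/\omega^2}\cos\frac{t+\zeta(x)}\lambda\Big\}. \tag{12}
$$

Let $\Lambda_S(z,\zeta)$ be the product of these ratios over the observations in cell $S$. Given $\theta$, the cell likelihood is $\Lambda_S(\theta,\theta)$ under $g_+$ and $\Lambda_S(\theta,\theta+\pi\lambda\mathbf 1)$ under $g_-$.

Suppose $\|z\|\le2\sigma$ and $\|\operatorname{Im}\zeta\|\le\lambda$. Then

$$
|\varrho^L-1|\le C\sigma,\qquad |\varrho^H-\varrho^L|\le C\lambda^{s-1}e^{-t^2/(2\sigma^2)}/G'(t).
$$

Also $\int(\varrho^k-1)G'\,dt=0$ for both $k$. The Poisson product formula gives $\mathbb E_0\Lambda_S=1$ and

$$
\mathbb E_0|\Lambda_S-1|^2=\exp\Big\{\sum_k2n_k\int_S\!\int|\varrho^k-1|^2G'\,dt\,dx\Big\}-1\le C\mathcal I . \tag{13}
$$

*Step 5: most cells carry no information.* Define

$$
\Delta_S=\max_{j\in\{0,1\}}\ \sup_{\theta\in[-\sigma,\sigma]^J}|\Lambda_S(\theta,\theta+j\pi\lambda\mathbf 1)-1| .
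$$

The expression inside the modulus is holomorphic in $\theta$. Its squared modulus at a real point is therefore at most its average over the polydisc of radius $\lambda$ about that point. Each such polydisc has volume $(\pi\lambda^2)^J$. Their union has volume at most $(8\sigma\lambda)^J$, and (13) holds throughout it. By (11),

$$
\mathbb E_0\Delta_S^2\le C(\sigma/\lambda)^J\mathcal I\le CK^{2J}\mathcal I\le C/\log n_H .
$$

Hence $\mathbb E_0\Delta_S\le\rho$ for large $n_H$. Put

$$
\Lambda_S^{\rm cl}=\frac{(1-\Delta_S)_+}{\mathbb E_0(1-\Delta_S)_+},\qquad
\Lambda_S^{\rm op}(z,\zeta)=\frac{\Lambda_S(z,\zeta)-(1-\rho)\Lambda_S^{\rm cl}}\rho .
$$

At every parameter value used by either prior,

$$
(1-\rho)\Lambda_S^{\rm cl}\le(1-\Delta_S)_+\le\Lambda_S ,
$$

so both new functions are probability densities. For all $\|z\|\le2\sigma$ and real $\zeta$, (13) also gives $\mathbb E_0|\Lambda_S^{\rm op}|\le3/\rho$.

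The data can thus be generated as follows. Independently of $\theta$ and the sign, declare each cell open with probability $\rho$, independently across cells. Draw its data from $\Lambda_S^{\rm op}$ if it is open, and from the parameter-free density $\Lambda_S^{\rm cl}$ otherwise.

*Step 6: percolation.* Call two cells adjacent if they share a vertex. At most $(e3^p)^K$ connected sets of $K$ cells contain a given cell. The probability that some open cluster has more than $K$ cells is therefore at most

$$
h^{-p}(e3^p\rho)^K\le h^{-p}e^{-K}\le1/40 .
$$

The probability that an open cell touches a pinned vertex is at most $3^p\rho=1/20$.

Condition on a set of open cells for which neither event occurs. Distinct clusters use disjoint sets of vertices, so their data remain independent after integrating over $\theta$. For one cluster, apply Lemma 4 with

$$
\Psi=\prod_{S\text{ in the cluster}}\Lambda_S^{\rm op},\qquad d\le JK,\qquad M=(3/\rho)^K .
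$$

Periodicity holds because adding a constant at all vertices of a cell adds that constant to the interpolant. The two laws of the cluster have total variation distance at most

$$
\Big(\frac3\rho\cdot\frac{2\pi JK^2\lambda}\sigma\Big)^K=e^{-K}.
$$

There are at most $h^{-p}$ clusters. The full distance is at most $1/40+1/20+1/40=1/10$. Le Cam's inequality and (11) finish the proof. ∎

### A.6 Proof of the lower bound in Theorem 2

Step 1 of Section A.5 gives the term $n_H^{-1/2}$ under any covariate law. We may again assume $\log n_L\le C\log n_H$.

Let $h$ be the largest reciprocal of an integer not exceeding $n_L^{-1/(2\beta+p)}$. In each cell $S$ of side $h$, keep the concentric cube of side $h/2$. Let both covariate laws be uniform on the union of these fragments. In (8), take

$$
\omega=1,\qquad \sigma=h^\beta,\qquad K=\lceil2\log n_L\rceil,\qquad \lambda=\frac\sigma{2\pi eK}.
$$

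Draw independent $\theta_S\sim\Pi_{\sigma,K}$, and set

$$
\theta(x)=\theta_S\min\{1,\,4\operatorname{dist}(x,\partial S)/h\},\qquad x\in S .
$$

Then $\theta$ is constant on each fragment and $|\theta(x)-\theta(x')|\le8\|x-x'\|^\beta$. Assumptions 1 and 2 hold as before.

Poissonize, and use (12) on each fragment with scalar $z$ and $\zeta$. For real $\zeta$ and $|z|\le2\sigma$, the choice $\omega=1$ gives, for small $c_0$,

$$
\varrho^k_{0,\zeta}\ge1/2,\qquad |\varrho^k_{z,\zeta}-\varrho^k_{0,\zeta}|\le C\sigma .
$$

Change measure to the law with density $\Lambda_S(0,\zeta)$. The Cauchy–Schwarz inequality and the Poisson product formula give

$$
\mathbb E_0|\Lambda_S(z,\zeta)|\le\exp(Cn_Lh^p\sigma^2)\le C .
$$

Lemma 4 with $d=1$ bounds the total variation distance on each fragment by $Ce^{-K}$. The fragments are independent, so the full distance is at most $Ch^{-p}e^{-K}=o(1)$. The levels differ by at least $a=c_0\lambda^s\ge c\,r_{\rm wr}/(\log n_H)^s$, and Le Cam's inequality applies. ∎

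### A.7 Proof of Corollary 1

Let $\hat F$ and $\hat Q$ be the empirical distribution and quantile functions of the additional draws, with $\hat Q(0)=0$. Let $\hat u$ attain the upper bound in Theorem 1. The LF density bound gives

$$
|\hat Q(\hat u)-q_\tau(x_0)|\le\kappa\big\{|\hat u-u_\tau(x_0)|+\|\hat F-F^L(\cdot\mid x_0)\|_\infty\big\}.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the last term has expectation at most $Cn_H^{-1/2}\le Cr_{\rm or}$.

In every model of Section A.5, $F^L(\cdot\mid x_0)$ is uniform. The additional draws then carry no information, and $q_\tau(x_0)=u_\tau(x_0)$, so the lower bound carries over.

For a query point outside $\mathcal X$, estimate the common level on $\mathcal X$ to obtain the upper bound. For the lower bound, take the LF distribution at the query point to be uniform. ∎
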